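\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\SA}{S_{\mathsf{A}}}
\newcommand{\SB}{S_{\mathsf{B}}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}

\title{Broadcast Channel Synthesis from Unlimited Shared Keys:\\ Single-Letter or Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input terminal synthesises a finite broadcast channel by sending one common message to any number of output terminals. It shares independent keys of unlimited size with given subsets of them, and every output terminal holds a key. We classify all such sharing patterns. After redundant keys are discarded, call a pattern tame if there is one key such that each terminal with two or more keys holds all the remaining keys. For every tame pattern we give a single-letter formula for the minimum communication rate. For every other fixed pattern, no algorithm approximates this rate to within one bit, even when there is no input. In particular, the randomness-on-the-forehead problem left open by Kurri et al.\ (\emph{IEEE Trans. Inform. Theory}, 2021) has no computable solution for three or more terminals. The negative part is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
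\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Works}
Common randomness lowers the cost of synthesising a channel. With none, the communication rate is Wyner's common information~\cite{wyner,cuff}. With an unlimited supply, it is the mutual information between the input and the output~\cite{bennett,cuff}. When there are several output terminals, there are many possibilities in between, since each source of randomness may reach only some of them. This paper asks for which of these sharing patterns the minimum rate of a common message can be determined.

Kurri, Prabhakaran and Sarwate~\cite{kps} posed the problem for arbitrary patterns, without a channel input. They solved it when each output terminal has its own key, and also when all outputs must be equal; see~\cite{han} for related work on equal outputs. For \emph{randomness on the forehead}, where each terminal sees all keys but one, they gave an upper bound that is tight in special cases. Managoli and Prabhakaran~\cite{mp} added a channel input. They treated two output terminals with one key each, and gave upper and lower bounds on the minimum rate. The version with a separate message for each output terminal is solved in~\cite{cao}.

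We give a complete classification when the keys are independent, unlimited and known to the input terminal, and each output terminal holds at least one. For the patterns that we call tame, Theorem~\ref{th:tame} gives a single-letter formula. It contains the individually shared model of~\cite{kps} and the model of~\cite{mp}, and in general it needs a second, binned, auxiliary variable. For each of the other patterns, Theorem~\ref{th:wild} shows that the rate is uncomputable. Thus the problem of~\cite{mp} can be solved for two output terminals, but already has an unsolvable version for three.

Undecidability is known for other models, including network coding~\cite{li} and Gaussian relay networks~\cite{wydaeghe}. The latter paper also surveys recent results of Peng and others on relay and interference channels. Our starting point is the theorem on subgroup tests of~\cite{bclv,bcv}, which has also been applied to quantum capacity~\cite{qc}. We borrow two further ideas. Fritz~\cite{fritz} observed that an output repeated at several terminals of a network can serve as the question in a two-prover game. Feige and Verbitsky~\cite{fv} built games in which several repetitions are won at the price of one.

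\subsection{Notation}
\begin{itemize}
\item $[m]=\{1,\ldots,m\}$. Logarithms are binary, $h_2$ is the binary entropy function, and $\dH$ is Hamming distance. Random variables take finitely many values.
\item $X^n=(X_1,\ldots,X_n)$ and $X_i^n=(X_i,\ldots,X_n)$. The $n$-fold product of a p.m.f.\ $q$ is $q^n$.
\item The conditional total correlation is $\TC(V_1,\ldots,V_k|Z)=\sum_iH(V_i|Z)-H(V_1,\ldots,V_k|Z)$.
\item The \emph{deficiency} of a random string $V$ of $N$ bits is $\df(V|Z)=N-H(V|Z)$. The deficiencies of disjoint substrings of $V$ add up to at most that of $V$.
\end{itemize}

\section{Problem Statement}\label{sec:prob}
There is an input terminal $P_0$, and there are output terminals $P_1,\ldots,P_t$. A \emph{pattern} is a family $\cH$ of non-empty subsets of $[t]$ whose union is $[t]$. For each $e\in\cH$, a key $\Theta_e$ is given to $P_0$ and to every $P_j$ with $j\in e$. Thus $P_j$ holds the keys in
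\[
K_j=\{e\in\cH:j\in e\}.
\]
If $e\subseteq e'$, then $\Theta_e$ is redundant, since a part of $\Theta_{e'}$ can replace it. \emph{We therefore assume throughout that no member of $\cH$ contains another.}

A \emph{target} is a p.m.f.\ $q=q_Xq_{\Y|X}$, where $\Y$ is the tuple of the $t$ outputs and has alphabet $\mathcal Y$. We say that there is \emph{no input} if $X$ is constant. In an $(R,n)$-code, $P_0$ observes $X^n\sim q_X^n$ and broadcasts a message $M$ that takes at most $2^{nR}$ values. Each $P_j$ produces its part of $\Y^n$ from $M$ and $\Theta_{K_j}$. Private randomisation is allowed. The keys and $X^n$ are mutually independent, and the laws of the keys are chosen with the code. The rate $R$ is \emph{achievable} if there are $(R,n)$-codes with
\[
\lim_{n\to\infty}\|p_{X^n\Y^n}-q^n\|_{\mathrm{TV}}=0.
\]
For a fixed pattern, $\Ropt(q)$ is the infimum of the achievable rates.

Three elementary facts will be used.
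\begin{itemize}
\item The output terminals may be taken to be deterministic. A randomised decoder is a mixture of finitely many deterministic ones, and the choice among these can be appended to a key that the terminal holds.
\item $\Ropt(q^m)=m\Ropt(q)$, by grouping letters into blocks and padding the last block.
\item Uniform keys of finite rate suffice, so the definition agrees with those of~\cite{kps,mp}. Indeed, $p_{X^n\Y^n}$ is affine in the law of each key. Carath\'eodory's theorem, applied to one key at a time as in~\cite{rgw}, reduces each support to $(|\mathcal X||\mathcal Y|)^n$ points. Such a key can be sampled to within $2^{-n}$ from $O(n)$ fair bits.
\end{itemize}

A pattern is \emph{tame} if there is a key $e^*\in\cH$ such that
\begin{equation}\label{eq:tame}
|K_j|\ge2\quad\Longrightarrow\quad K_j\supseteq\cH\setminus\{e^*\}\qquad\text{for all }j\in[t].
\end{equation}

\section{Results}

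\subsection{Single-Letter Formula}
List the keys of a tame pattern as $e_1,\ldots,e_\kappa$, with $e_\kappa=e^*$. Let $L_s$ be the tuple of outputs of the terminals that hold only $e_s$. Put
\[
C=(L_1,\ldots,L_{\kappa-1}),\qquad B=L_\kappa,
\]
and let $A$ be the tuple of outputs of all terminals that do not hold $e^*$. Note that $A$ includes $C$. Empty tuples are constants.

\begin{theorem}\label{th:tame}
For every tame pattern and every target,
\[
\Ropt(q)=\min_{p_{UV|\Y}}\max\{\Phi_1,\Phi_2\},
\]
where $|\mathcal U|,|\mathcal V|\le|\mathcal Y|+2$ and
\begin{align*}
\Phi_1&=I(U;\Y)+I(V;\Y|U,C),\\
\Phi_2&=I(X;\Y)+\TC(L_1,\ldots,L_{\kappa-1}|U)+I(V;C|U)+I(A;B|U,V).
\end{align*}
\end{theorem}

Here $U$ is a description that the message reveals to everyone, and $V$ is a refinement that can be decoded with the help of $C$. The input enters only through the number $I(X;\Y)$. The proof is outlined in Section~\ref{sec:sk1} and given in Appendices~\ref{app:coding} and~\ref{app:tame}.

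\subsection{Uncomputability}
\begin{theorem}\label{th:wild}
Fix any pattern that is not tame. Let $q$ range over targets with no input, finite alphabets and rational probabilities, and let $R$ range over the rationals. Then the set
\[
\{(q,R):\Ropt(q)>R\}
\]
is not recursively enumerable.
\end{theorem}

So no effective family of converse bounds is tight for all targets. The pattern is fixed in this statement, while the output alphabets vary with $q$. The proof is outlined in Section~\ref{sec:sk2} and given in Appendices~\ref{app:perm}--\ref{app:wild}.

\begin{corollary}\label{cor:approx}
For a fixed pattern that is not tame and any constant $c$, no algorithm finds $\Ropt(q)$ to within $c$ bits for all rational targets with no input.
\end{corollary}
\begin{IEEEproof}
Run on $q^m$, such an algorithm would give $\Ropt(q)$ to within $c/m$. The set in Theorem~\ref{th:wild} could then be enumerated.
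\end{IEEEproof}

The formula of Theorem~\ref{th:tame} can be evaluated to any accuracy. Hence $\Ropt$ is computable if and only if the pattern is tame.

\section{Special Cases and An Example}

\subsection{Special Cases}
\subsubsection{One Key or All Keys}
Suppose that each terminal holds either one key or all of them. Then $A=C$, and
$I(V;C|U)+I(C;B|U,V)\ge I(C;B|U)$. A constant $V$ is therefore optimal, and
\begin{equation}\label{eq:one}
\Ropt=\min_{p_{U|\Y}}\max\{I(U;\Y),\ I(X;\Y)+\TC(L_1,\ldots,L_\kappa|U)\}.
\end{equation}
The case of individual keys and no input is the problem solved in~\cite[Theorem 6]{kps}.

\subsubsection{Two Output Terminals}
For the model of~\cite{mp}, with outputs $Y$ and $Z$, equation \eqref{eq:one} becomes
\[
\Ropt=\min_{p_{U|YZ}}\max\{I(U;Y,Z),\ I(X;Y,Z)+I(Y;Z|U)\}.
\]
This case can also be extracted from~\cite{mp}. Choosing their auxiliaries as $V=Y$ and $W=Z$ turns their Corollary~1 into the expression in their Theorem~2, so their two bounds on the minimum rate in fact coincide.

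\subsubsection{Randomness on the Forehead}
The pattern $\{[t]\setminus\{j\}:j\in[t]\}$ is not tame for any $t\ge3$, so its rate is uncomputable. For $t=3$ it is the only pattern that is not tame.

\subsubsection{One Additional Terminal}
The pattern $\{\{1,3\},\{2,3\},\{4\}\}$ is tame. Adding a fifth terminal with a key of its own makes the rate uncomputable.

\subsection{An Example: A Noisy Parity}
The variable $V$ cannot be dropped from Theorem~\ref{th:tame}. Take the pattern $\{\{1,3\},\{2,3\},\{4\}\}$ and no input. Let $P_1$ and $P_2$ output independent fair bits $L_1$ and $L_2$. Let $P_3$ and $P_4$ both output $B$, which is $L_1\oplus L_2$ flipped with probability $p$. Assume that $1/2\le h_2(p)<1$. Here $A=(C,B)$, and
\[
\Phi_1+\Phi_2=1+I(U,V;C|B)+I(L_1;L_2|U)\ge1 .
\]
Let $U$ be constant. Let $V$ equal $B$ with probability $1/(2h_2(p))$ and be an erasure otherwise. Then $\Phi_1=\Phi_2=1/2$, so $\Ropt=1/2$.

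Suppose that a constant $V$ attained this value. Then $U-B-C$ is a Markov chain and $I(L_1;L_2|U)=0$. Under this chain, $I(L_1;L_2|U)=I(U;L_1\oplus L_2)$. Since $p\neq1/2$, it follows that $U$ is independent of $B$. But then $\Phi_2\ge H(B|U)=1$, a contradiction.

\section{Proofs}
This section describes the ideas. The complete arguments are in the appendices.

\subsection{Proof Sketch of the Formula}\label{sec:sk1}
Conditioning on the message makes the keys dependent. Their conditional total correlation and the information conveyed about $X^n$ together cost at most $nR$ bits. We split the total correlation into the dependence among the first $\kappa-1$ keys and the dependence between these and the last key. The two parts are expanded in opposite time orders and joined by the Csisz\'ar sum identity. This produces the term $I(V;C|U)$.

For achievability, we first compress a block of outputs by a Heegard--Berger code~\cite{hb} with side information $C$. The resulting description is then used as the auxiliary variable of a likelihood encoder~\cite{cuff}.

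\subsection{Proof Sketch of Uncomputability}\label{sec:sk2}
A \emph{subgroup test} consists of a finite set $\Gamma$, a ball $\Omega$ of positive radius about the identity $1$ of the free group on $\Gamma$, and a function $\psi$ from the subsets of $\Omega$ to the rationals in $[0,1]$. An action $\sigma$ of the free group on $[N]$ has value
\[
\val(\sigma)=\frac1N\sum_{i=1}^N\psi\big(\{w\in\Omega:\sigma(w)i=i\}\big).
\]
The \emph{sofic value} $\val^*$ is the supremum over all $N$ and $\sigma$. The tests of~\cite{bclv} take this form when their challenges are averaged into one function $\psi$.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite{bcv}}]\label{th:bcv}
There is an algorithm that turns a Turing machine into a subgroup test such that $\val^*=1$ if the machine halts and $\val^*<1$ otherwise.
\end{theorem}

The reduction has three parts. First, we give a list of pairs of binary vectors whose total entropy can be small only if the vectors are related by permutations of the coordinates (Appendix~\ref{app:perm}). These permutations form an action, whose value can be read from single-letter statistics. Second, one terminal outputs the vectors and another outputs one-bit hashes of them. The information that the second terminal needs bounds the sum of the entropies (Appendix~\ref{app:hash}). Both parts require certain strings to keep nearly full entropy given the message. Third, we show that every pattern that is not tame can enforce this requirement (Appendix~\ref{app:wild}).

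\appendices

\section{Two Coding Lemmas}\label{app:coding}
Both lemmas hold for every pattern. Call a p.m.f.\ on $\mathcal Y$ \emph{local} if the output terminals can generate it exactly from their keys, with no message.

\begin{lemma}\label{lm:lik}
Let $p_{WX\Y}=q_{X\Y}\,p_{W|\Y}$, and let $\nu(\cdot|w)$ be local for each $w$. Then
\[
\Ropt(q)\le\max\{I(W;\Y),\ I(X;\Y)+D\},\qquad D=\E\log\frac{p(\Y|W)}{\nu(\Y|W)}.
\]
\end{lemma}
\begin{IEEEproof}
Assume that $D$ is finite, and let $R>R'$ both exceed the maximum. Draw $N_0=\lfloor2^{nR}\rfloor$ codewords $W^n(j)$ independently from $p_W^n$. For each $j$, let a fresh part of the keys generate a candidate $\Y^n(j)\sim\nu^n(\cdot|W^n(j))$. The input terminal computes
\[
\lambda_j=\prod_{i=1}^n\frac{p(X_i,\Y_i(j)|W_i(j))}{q(X_i)\,\nu(\Y_i(j)|W_i(j))}
\]
and sends $j$ with probability proportional to $\lambda_j$ (arbitrarily if all weights vanish). The terminals output that candidate.

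For a fixed codebook, define an ideal law of $(M,X^n,\text{keys})$ by multiplying the law of $(X^n,\text{keys})$ by $\lambda_M/N_0$. Under it, $M$ is uniform, and $(X^n,\Y^n(M))$ is the output of the memoryless channel $p_{X\Y|W}$ on $W^n(M)$. Since $R>I(W;\Y)=I(W;X,\Y)$, the soft covering lemma~\cite{cuff} shows that this output has expected total variation distance $o(1)$ from $q^n$.

The ideal and actual laws give $M$ the same conditional law, so their distance is $\frac12\E|\bar\lambda-1|$, where $\bar\lambda$ is the average weight. Now average over codebooks. Given $X^n$, the weights are i.i.d.\ with mean $1$. Truncating them at $2^{nR'}$ and bounding the variance gives
\[
\E|\bar\lambda-1|\le2\,\E\big[\lambda_1\mathbf 1\{\lambda_1>2^{nR'}\}\big]+\big(2^{nR'}/N_0\big)^{1/2}.
\]
The expectation on the right is the probability under $p^n$ that a sum of $n$ i.i.d.\ terms of mean $I(X;\Y)+D$ exceeds $nR'$. Both terms tend to zero, so a good codebook exists.
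\end{IEEEproof}

\begin{lemma}\label{lm:corr}
Suppose that there is no input. Let $\hat q$ be a p.m.f.\ on $\mathcal Y^m$ that can be coupled with $q^m$ at expected Hamming distance at most $\delta m$, where $\delta<1/2$. Then
\[
\Ropt(q)\le\frac1m\Ropt(\hat q)+h_2(\delta)+\delta\log|\mathcal Y|.
\]
\end{lemma}
\begin{IEEEproof}
Take a code for $n$ copies of $\hat q$ with deterministic decoders. The input terminal knows all the outputs. It passes each block through the coupling and obtains a sequence whose law is within $o(1)$ of $q^{mn}$. Fix $\delta'\in(\delta,1/2)$. With probability tending to one, at most $\delta'mn$ letters change. It broadcasts their positions and new values, at an additional rate of $h_2(\delta')+\delta'\log|\mathcal Y|$.
\end{IEEEproof}
With $m=1$, this gives an explicit modulus of continuity for $\Ropt$ on targets with no input.

\section{Proof of Theorem~\ref{th:tame}}\label{app:tame}
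Since $C$ is a function of $\Y$,
\begin{equation}\label{eq:phi1}
\Phi_1=H(\Y)-H(C|U)-H(\Y|C,U,V).
\end{equation}

\subsection{Lower Bound}
Consider codes achieving $R$. Write $\Theta_s$ for $\Theta_{e_s}$ and $\Theta$ for the tuple of all keys. By independence and data processing,
\begin{align}
nR&\ge I(M;X^n|\Theta)+I(M;\Theta)\nonumber\\
&\ge I(M,\Theta;X^n)+\TC(\Theta_1,\ldots,\Theta_\kappa|M)\nonumber\\
&=I(M,\Theta;X^n)+\TC(\Theta_1,\ldots,\Theta_{\kappa-1}|M)+I(\Theta_1,\ldots,\Theta_{\kappa-1};\Theta_\kappa|M)\nonumber\\
&\ge I(X^n;\Y^n)+\TC(L_1^n,\ldots,L_{\kappa-1}^n|M)+I(A^n;B^n|M).\label{eq:three}
\end{align}
The first term is at least $nI(X;\Y)-o(n)$. Put $U_i=(M,C_{i+1}^n)$ and $V_i=B^{i-1}$. We have $H(C^n|M)=\sum_iH(C_i|U_i)$, and $H(L_s^n|M)\ge\sum_iH(L_{s,i}|U_i)$ for $s<\kappa$. So the second term is at least $\sum_i\TC(L_{1,i},\ldots,L_{\kappa-1,i}|U_i)$. For the third,
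\begin{align*}
I(A^n;B^n|M)&\ge\sum_i I(C_{i+1}^n,A_i;B_i|M,B^{i-1})\\
&=\sum_i\big[I(C_{i+1}^n;B_i|M,B^{i-1})+I(A_i;B_i|U_i,V_i)\big]\\
&=\sum_i\big[I(V_i;C_i|U_i)+I(A_i;B_i|U_i,V_i)\big].
\end{align*}
The last step is the Csisz\'ar sum identity~\cite{egk}. Separately, $(C_i,U_i,V_i)$ is a function of $(M,C^n,\Y^{i-1})$, so
\begin{align}
nR\ge I(M;\Y^n)&=H(\Y^n)-H(C^n|M)-H(\Y^n|C^n,M)\nonumber\\
&\ge nH(\Y)-o(n)-\sum_i\big[H(C_i|U_i)+H(\Y_i|C_i,U_i,V_i)\big].\label{eq:budget}
\end{align}
Let $Q$ be an independent uniform element of $[n]$, and take $U=(Q,U_Q)$ and $V=V_Q$. By \eqref{eq:phi1}--\eqref{eq:budget}, $R\ge\max\{\Phi_1,\Phi_2\}-o(1)$ for the law of $(U,V,\Y_Q)$, whose last marginal tends to $q_{\Y}$.

For each $u$, Carath\'eodory's theorem reduces $V$ to $|\mathcal Y|+2$ values while preserving $p_{\Y|U=u}$ and the two numbers
\[
H(\Y|C,V,U=u),\qquad I(A;B|V,U=u)-H(C|V,U=u).
\]
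A second application reduces $U$ to $|\mathcal Y|+2$ values while preserving $p_{\Y}$, $\Phi_1$ and $\Phi_2$. The alphabets no longer depend on $n$, so a convergent subsequence gives the lower bound.

\subsection{Achievability}
Fix $p_{UV|\Y}$ and let $\Y^m\sim q_{\Y}^m$. We use the usual two-layer source code~\cite{hb,egk}. Cover $\Y^m$ by words $U^m$ at rate $I(U;\Y)+\epsilon$, with index $W_1$. Given $U^m$, cover it by words $V^m$ at rate $I(V;\Y|U)+\epsilon$. Split the second index into $(W_2,W_3)$, where $W_3$ has rate $\max\{I(V;C|U)-\epsilon,0\}$.

Let $\epsilon\to0$ slowly as $m\to\infty$. The covering and packing lemmas give deterministic codes for which the type of $(U^m,V^m,\Y^m)$ converges in probability to $p_{UV\Y}$, and $V^m$ can be recovered from $(W_1,W_2,C^m)$ with vanishing error probability.

Put $W=(W_1,W_2)$. Up to terms $o(m)$, we have $H(W)\le m\Phi_1$ and
\begin{align*}
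H(L_s^m|W)&\le mH(L_s|U)\qquad(s<\kappa),\\
H(A^m|C^m,W)&\le mH(A|C,U,V),\\
H(B^m|W)&\le m[I(V;C|U)+H(B|U,V)],\\
H(\Y^m|A^m,B^m,W)&\le mH(\Y|A,B,U,V),\\
-H(\Y^m|W)&\le-m[H(C|U)+H(\Y|C,U,V)].
\end{align*}
The second and fourth lines use Fano's inequality. The third follows by revealing $W_3$, and the fifth from \eqref{eq:phi1}.

For each $w$, the p.m.f.
\[
\nu(\mathbf y^m|w)=\Big(\prod_{s<\kappa}p(l_s^m|w)\Big)\,p(a^m|c^m,w)\,p(b^m|w)\,p(\mathbf y^m|a^m,b^m,w)
\]
is local. To see this, generate each $L_s^m$, including $B^m$, from key $e_s$. By \eqref{eq:tame}, the other terminals contributing to $A$ hold $e_1,\ldots,e_{\kappa-1}$. They know $C^m$ and can draw the rest of $A^m$ from a fresh part of one of these keys. Any terminals still left hold all the keys, and can draw the rest of $\Y^m$.

For this $\nu$, the divergence $D$ of Lemma~\ref{lm:lik} is the sum of the left sides above, with the first line summed over $s<\kappa$. The sum of the right sides is $m[\Phi_2-I(X;\Y)]$, because
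\[
H(\Y|C,U,V)=H(A|C,U,V)+H(B|A,U,V)+H(\Y|A,B,U,V).
\]
Lemma~\ref{lm:lik} applied to $q^m$ gives $m\Ropt(q)\le m\max\{\Phi_1,\Phi_2\}+o(m)$. \hfill\IEEEQED

\section{Entropy Constraints That Force Permutations}\label{app:perm}
Fix a subgroup test and an integer $r\ge2$, and put $\epsilon_r=|\Omega|2^{1-r}$. An \emph{edge} is a pair $(w,s)\in\Omega\times\Gamma$ with $ws\in\Omega$. The edges, each joining $w$ to $ws$, form a tree on $\Omega$.

A \emph{configuration of length $N$} is a family of vectors in $\{0,1\}^N$, viewed as functions on $[N]$. With $l\in[r]$, $s\in\Gamma$ and $a\in\{0,1\}$, it consists of
\begin{itemize}
\item the \emph{sources} $b_{l,1}$, $\tau_{s,a}$, $\rho_{s,a}$;
\item the \emph{derived vectors} $b_{l,w}$ for $w\in\Omega\setminus\{1\}$, $\tau'_{s,a}$, $\rho'_{s,a}$.
\end{itemize}
Define
\[
c_{s,a}=\tau_{s,a}\oplus\rho'_{s,a},\qquad c'_{s,a}=\tau'_{s,a}\oplus\rho_{s,a},
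\]
and let $c_s=(c_{s,0},c_{s,1})$. For $v\in\{0,1\}^N$, let $c_s[v]$ be the vector whose $i$th bit is $c_{s,v(i)}(i)$. Define $c'_s$ and $c'_s[v]$ in the same way. We use two kinds of pairs:
\begin{itemize}
\item the \emph{basic pairs} $(b_{l,1},b_{l,w})$ for $w\ne1$, $(\tau_{s,a},\tau'_{s,a})$, and $(\rho'_{s,a},\rho_{s,a})$;
\item the \emph{selector pairs} $(c_s[b_{l,w}],c'_s[b_{l,ws}])$, one for each $l$ and each edge $(w,s)$.
\end{itemize}
Let $\Lambda_0$ be the number of selector pairs. Let $(\alpha_k,\beta_k)$, $k\in[\Lambda]$, list each selector pair once and each basic pair $\Lambda_0+1$ times. The \emph{score} of a configuration is
\[
\frac1N\sum_{i=1}^N\psi\big(\{w\in\Omega:\ b_{l,w}(i)\oplus b_{l,1}(i)\text{ is the same for all }l\}\big).
\]

An action $\sigma$ on $[N]$ extends any choice of sources to a \emph{$\sigma$-configuration}, given by
\[
b_{l,w}=b_{l,1}\circ\sigma(w),\qquad\tau'_{s,a}=\tau_{s,a}\circ\sigma(s),\qquad\rho'_{s,a}=\rho_{s,a}\circ\sigma(s)^{-1}.
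\]
Here $c'_{s,a}=c_{s,a}\circ\sigma(s)$. It follows that for every $k$,
\begin{equation}\label{eq:honest}
\beta_k=\alpha_k\circ\sigma_k,
\end{equation}
where $\sigma_k$ is one of the permutations $\sigma(w)$ and does not depend on the sources.

We will also use the following observation.
\begin{quote}
$(\ast)$ Suppose that the $b_{l,1}$ are independent and uniform, and that $b_{l,w}=(b_{l,1}\circ\sigma(w))\oplus\chi_w$ for fixed vectors $\chi_w$. Then the expected score is within $\epsilon_r$ of $\val(\sigma)$.
\end{quote}
Indeed, the $r$ bits $b_{l,w}(i)\oplus b_{l,1}(i)$ are equal if $\sigma(w)$ fixes $i$. Otherwise they are independent and fair.

\begin{lemma}\label{lm:rigid}
Consider a sequence of random configurations, of lengths $N$, and of random variables $Z$, such that
\[
\df(\mathrm{sources}|Z)=o(N),\qquad\sum_{k=1}^\Lambda H(\alpha_k,\beta_k|Z)\le\Lambda N+o(N).
\]
Then the expected score is at most $\val^*+\epsilon_r+o(1)$.
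\end{lemma}

The proof uses two published results. Marton's inequality~\cite{marton} says that an $N$-bit string $V$ can be coupled with a uniform string at expected Hamming distance at most $\sqrt{N\df(V)}$. The Friedgut--Kalai--Naor theorem~\cite{fkn} concerns a function $\{0,1\}^N\to\{\pm1\}$ with Fourier weight at least $1-\epsilon$ in degree one. It says that, for some $j$ and some sign, the function equals $\pm(-1)^{u(j)}$ on all but an $O(\epsilon)$ fraction of the inputs $u$, with an absolute constant.

\begin{IEEEproof}
Write $V\approx\tilde V$ if $\E\dH(V,\tilde V)=o(N)$. This implies $H(V|\tilde V)=o(N)$. Let $\mathbf b$ collect the vectors $b_{l,w}$, and let $T$ collect all the vectors $\tau,\tau',\rho,\rho'$.

\emph{Step 1: Separating the constraints.}
For any law of a configuration, let $\delta$ be the deficiency of the sources. Let $g$ be the sum, over the distinct basic pairs, of the entropy of the derived vector given its source. Put $x_k=H(\alpha_k,\beta_k)-N$.

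Given $\mathbf b$ and all the vectors $\rho,\rho'$, the vectors $\tau$ have deficiency at most $\delta+g$. The same holds with $\tau$ and $\rho$ exchanged. Also, the sources in $T$ and those in $\mathbf b$ have mutual information at most $\delta$. Hence
\begin{equation}\label{eq:def}
\df(c_s|\mathbf b),\ \ \df(c'_s|\mathbf b),\ \ I(T;\mathbf b)\ \le\ \delta+g.
\end{equation}
In particular, $x_k\ge-\delta-g$ for each selector pair. The sum of $x_k+\delta$ over the listed basic pairs is at least $(\Lambda_0+1)g$. Therefore
\begin{equation}\label{eq:sep}
\sum_kx_k+(\Lambda+1)\delta\ \ge\ \delta+g+\sum_{k\ \mathrm{selector}}(x_k+\delta+g),
\end{equation}
and all terms on the right are non-negative.

Apply this to the law given each value of $Z$. The left side of \eqref{eq:sep} has average $o(N)$, and scores lie in $[0,1]$. By Markov's inequality, we can fix a value of $Z$ for which the left side is $o(N)$ and the expected score drops by at most $o(1)$. We work under this law from now on. Then $\delta,g=o(N)$, and each selector pair has entropy at most $N+o(N)$.

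\emph{Step 2: Distances are preserved.}
Fix $s$. Call $(V,V')$ \emph{linked} if $(T,V,V')$ has the law of $(T,b_{l,w},b_{l,ws})$ for some $l$ and some edge $(w,s)$. Let $(V,V')$ and $(\tilde V,\tilde V')$ be linked, and let $G=(V,V',\tilde V,\tilde V')$. We claim that
\begin{equation}\label{eq:iso}
I(T;G)=o(N)\quad\Longrightarrow\quad\E\dH(V,\tilde V)=\E\dH(V',\tilde V')+o(N).
\end{equation}
By \eqref{eq:def}, $c_s$ and $c'_s$ have deficiency $o(N)$ given $G$. So does any set of their bits selected by $G$. Thus $c_s[V]$ and $c'_s[V']$ each have entropy $N-o(N)$ given $G$, while their joint entropy is at most $N+o(N)$. Given $G$, each therefore determines the other up to $o(N)$ bits. The same holds for the second pair, so
\[
H(c_s[V],c_s[\tilde V]\,|\,G)=H(c'_s[V'],c'_s[\tilde V']\,|\,G)+o(N).
\]
The left side involves exactly $N+\dH(V,\tilde V)$ distinct bits of $c_s$, so it equals $N+\E\dH(V,\tilde V)-o(N)$. The same count on the right proves \eqref{eq:iso}.

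\emph{Step 3: Entropy is preserved.}
Let $(V,V')$ be linked, and let $\tilde V$ be a conditionally independent copy of $V$ given $(T,V')$. Then $(\tilde V,V')$ is linked, and
\[
I(T;V,\tilde V,V')\le I(T;V')+2I(T;V|V')=o(N).
\]
By \eqref{eq:iso}, $V\approx\tilde V$. Hence $H(V|T,V')=H(V|T,V',\tilde V)=o(N)$. By symmetry, $H(V'|T,V)=o(N)$, so $H(V|T)=H(V'|T)+o(N)$. Starting from $b_{l,1}$ and following the tree, we obtain
\begin{equation}\label{eq:full}
\df(b_{l,w}|T)=o(N)\qquad\text{for all }l,w.
\end{equation}
Since $H(b_{l,w},b_{l,ws})\le N+g$, every linked pair also satisfies $H(V'|V)=o(N)$.

\emph{Step 4: Extracting a permutation.}
Fix $s$ again. For a linked pair, apply Marton's inequality given each value of $T$. By \eqref{eq:full} and Jensen's inequality, there is a uniform $U\in\{0,1\}^N$, independent of $T$, with $U\approx V$. This defines a channel from $(T,U)$ to $(V,V')$, and $H(V,V'|U)=o(N)$.

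Let $(U,\tilde U)$ be independent of $T$, with uniform marginals. Feed $(T,U)$ and $(T,\tilde U)$ to two such channels, run independently. The four outputs $G$ satisfy $I(T;G)\le H(G|U,\tilde U)=o(N)$. So \eqref{eq:iso} gives
\begin{equation}\label{eq:iso2}
\E\dH(V',\tilde V')=\E\dH(U,\tilde U)+o(N).
\end{equation}

First use the channel for $l=1$ and the edge $(1,s)$ twice. Define
\[
F_{T,i}(u)=\E\big[(-1)^{V'(i)}\,\big|\,T,\ U=u\big]\in[-1,1].
\]
Let $\omega_j$ be the degree-$j$ Fourier weight of $F_{T,i}$, averaged over $T$ and $i$. Then $\sum_j\omega_j\le1$. Obtain $\tilde U$ by flipping the bits of $U$ independently with probability $(1-\gamma)/2$. Equation \eqref{eq:iso2} becomes
\[
\sum_j\gamma^j\omega_j=\gamma+o(1).
\]
Taking $\gamma=0$ gives $\omega_0=o(1)$. For $\gamma=1/2$, the left side is at most $\omega_0+(1+\omega_1)/4$. Hence $\omega_1=1-o(1)$.

A function $F$ with values in $[-1,1]$ satisfies $\E(F-\operatorname{sign}F)^2\le1-\E F^2$. So, for all but an $o(1)$ fraction of $(T,i)$, the function $F_{T,i}$ is within $o(1)$ in $L^2$ of a $\pm1$-valued function of degree-one weight $1-o(1)$. The Friedgut--Kalai--Naor theorem now gives a map $\sigma(s):[N]\to[N]$ and a vector $\chi_s$, both functions of $T$, such that
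\[
V'\approx(U\circ\sigma(s))\oplus\chi_s.
\]
It follows that $H(V'|T)\le\E|\operatorname{image}\sigma(s)|+o(N)$. By \eqref{eq:full}, the image has expected size $N-o(N)$. After changing $o(N)$ values on average, we may assume that $\sigma(s)$ is a permutation.

Now take $\tilde U=U$ in \eqref{eq:iso2}, and let the second channel be that of any linked pair. Then $\tilde V'\approx V'$ and $\tilde V\approx U$. Since permutations preserve Hamming distance,
\begin{equation}\label{eq:edge}
b_{l,ws}\approx(b_{l,w}\circ\sigma(s))\oplus\chi_s\qquad\text{for every }l\text{ and every edge }(w,s).
\end{equation}

\emph{Step 5: The score.}
The permutations $\sigma(s)$ define an action $\sigma$ that depends on $T$. Relation \eqref{eq:edge} can be solved for $b_{l,w}$, so it can be used in both directions along the tree. It gives $b_{l,w}\approx(b_{l,1}\circ\sigma(w))\oplus\chi_w$, where $\chi_w$ depends on $T$ but not on $l$.

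The tuple $(b_{l,1})_{l\in[r]}$ has deficiency $o(N)$ given $T$. By Marton's inequality, it is within expected distance $o(N)$ of a uniform tuple independent of $T$. Changing $o(N)$ bits changes the score by $o(1)$. By $(\ast)$, the expected score is at most $\E\val(\sigma)+\epsilon_r+o(1)$.
\end{IEEEproof}

\section{The Information Cost of Hashing}\label{app:hash}
Let $N_0=2^{\lceil\sqrt\ell\rceil}$. Consider a table
\[
\phi_k:\{0,1\}^\ell\times\{0,1\}^{2\ell^k}\to\{0,1\},
\]
whose second argument is called the \emph{seed}. Call it \emph{good} if the following holds for every string $u$, every set of $N_0$ strings $u'\ne u$, and every set of $N_0$ seeds $v$: the equality $\phi_k(u',v)=\phi_k(u,v)$ holds for at most a fraction $1/2+1/\ell$ of the pairs $(u',v)$. This is a two-source extractor property, in the spirit of~\cite{cg}.

By Hoeffding's inequality and a union bound, a uniformly random table fails to be good with probability at most
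\[
2^{\ell+\ell N_0+2\ell^kN_0}\exp(-2N_0^2/\ell^2).
\]
For fixed $\Lambda$, good tables $\phi_1,\ldots,\phi_\Lambda$ therefore exist for all large $\ell$. We call $\ell\ge2$ \emph{admissible} if they exist, and then use the first ones found by exhaustive search.

\begin{lemma}\label{lm:hash}
Fix $\Lambda$ and $c_0$, and let $\ell\to\infty$. For each $\ell$, let $m\ge1$ and let $\Theta,Z$ be random variables. For $k\in[\Lambda]$ and $i\in[m]$, let $u_{k,i}\in\{0,1\}^\ell$ be a function of $(\Theta,Z)$. Let $v_{k,i}$ be a random seed and $z_{k,i}$ a random bit such that
\[
\Pr[z_{k,i}\ne\phi_k(u_{k,i},v_{k,i})]\le1/\ell.
\]
Suppose that the string formed by one prescribed half of each seed has deficiency at most $c_0m$ given $(\Theta,Z)$. Put $u_k=(u_{k,i})_i$ and $O_k=(v_{k,i},z_{k,i})_i$. Then
\[
I(\Theta;O_1,\ldots,O_\Lambda|Z)\ge\frac1\ell\sum_{k=1}^\Lambda H(u_k|Z)-o(m).
\]
\end{lemma}
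\begin{IEEEproof}
Fix $k$ and put $Z_k=(Z,O_1,\ldots,O_{k-1})$. Given $(\Theta,Z_k)$, the prescribed halves in $O_k$ have deficiency at most
\[
c_0m+m\sum_{k'<k}(2\ell^{k'}+1)=o(m\ell^k).
\]
For a given $i$ and a given value of $(\Theta,Z_k)$, let $\mu$ be the total conditional probability of the values of $v_{k,i}$ whose conditional probability exceeds $1/N_0$. There are fewer than $N_0$ such values. So the prescribed half of $v_{k,i}$ has conditional entropy at most $1+\log N_0+(1-\mu)\ell^k$. It follows that $\mu$ has average $o(1)$ over $i$ and $(\Theta,Z_k)$.

Let $\mathbf O$ consist of $\ell$ copies of $O_k$ that are conditionally independent given $(\Theta,Z_k)$. Then
\begin{equation}\label{eq:copies}
\ell\,I(\Theta;O_k|Z_k)\ge I(\Theta;\mathbf O|Z_k)\ge H(u_k|Z_k)-\sum_{i=1}^mH(u_{k,i}|\mathbf O).
\end{equation}
Let $\mathcal L_i$ be the set of strings whose hashes agree with those of $u_{k,i}$ on all $\ell$ copies of $v_{k,i}$. This set contains $u_{k,i}$ and is determined by the seeds and the correct hashes. Accounting for incorrect bits $z_{k,i}$,
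\[
H(u_{k,i}|\mathbf O)\le\ell\,h_2(1/\ell)+\E\log|\mathcal L_i|.
\]

Fix $i$ and a value of $(\Theta,Z_k)$. After the mass $\mu$ is removed, the law of the seed is dominated by a p.m.f.\ with all masses at most $1/N_0$. Such a p.m.f.\ is a mixture of uniform laws on sets of $N_0$ seeds. Since $\phi_k$ is good, all but at most $N_0$ strings agree with $u_{k,i}$ on one copy with probability at most $1/2+1/\ell+\mu$. The conditional expectation of $|\mathcal L_i|$ is thus at most
\[
N_0+2^\ell(1/2+1/\ell+\mu)^\ell\le N_0+e^{2+2\mu\ell}.
\]
By Jensen's inequality, the conditional expectation of $\log|\mathcal L_i|$ is $O(\sqrt\ell+\mu\ell)$. Hence the last sum in \eqref{eq:copies} is $o(m\ell)$.

Let $I$ denote the information in the statement. As $u_k$ is a function of $(\Theta,Z)$, we have $H(u_k|Z_k)\ge H(u_k|Z)-I$. Summing \eqref{eq:copies} over $k$ gives
\[
I\ge\frac1\ell\sum_kH(u_k|Z)-\frac{\Lambda}{\ell}I-o(m).
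\]
If $I\ge\Lambda m$, the lemma is trivial. Otherwise $\Lambda I/\ell=o(m)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:wild}}\label{app:wild}

\subsection{The Targets}
Fix a subgroup test, an integer $r\ge2$ and an admissible $\ell$. A \emph{record} $S=(\SA,\SB)$ has two parts.
\begin{itemize}
\item $\SA$ is a configuration of length $\ell$. Let $\xi$ be the string formed by its sources.
\item $\SB$ consists, for each $k\in[\Lambda]$, of two seeds $v_k,v'_k$ for $\phi_k$ and two bits $z_k,z'_k$. Let $\eta_k$ be the first half of $v_k$ and $\eta'_k$ the second half of $v'_k$. Let $\eta=(\eta_k,\eta'_k)_k$.
\end{itemize}
Let $d$ be the number of bits in $(\xi,\eta)$, and $d'$ the number of bits in $S$. Then $d'\ge d+\Lambda$. Let $\mathcal P$ be the rational polytope of laws $\pi$ of a record under which
\begin{enumerate}
\item $(\xi,\eta)$ is uniform;
\item $z_k=\phi_k(\alpha_k,v_k)$ and $z'_k=\phi_k(\beta_k,v'_k)$ for all $k$, almost surely;
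\item the expected score of $\SA$ is at least $1-2\epsilon_r$.
\end{enumerate}

We attach a target $q_\pi$ and a threshold $\theta(\pi)$ to each $\pi\in\mathcal P$. Say that two terminals \emph{cross} if they have a key in common and each holds a key that the other lacks. Terminals not mentioned below output constants.

\textbf{Case 1: Two terminals cross.} Call them Alice and Bob. Both hold a key $e$. Alice holds a key $f$ that Bob lacks, and Bob holds a key $g$ that Alice lacks. In $q_\pi$, Alice outputs $\SA$ and Bob outputs $\SB$. Every other holder of $f$ outputs $\xi$, and every other holder of $g$ outputs $\eta$. A holder of both outputs both. Set $\theta(\pi)=\Lambda$.

\textbf{Case 2: No two terminals cross.} For any key, the sets $K_j$ of its holders form a chain. Their intersection is that key alone, because no member of $\cH$ contains another. So each key has a holder who holds no other key.

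Since the pattern is not tame, there are two different keys each of which is missed by some terminal with at least two keys. If each such terminal missed at most one key, two of them would cross. Hence some terminal, Charlie, holds two keys $e,e'$ and misses two keys $f,g$.

Choose four terminals holding only $e$, only $e'$, only $f$ and only $g$, and call the last two Alice and Bob. Let $J$ be a uniform string of $d+d'$ bits, independent of $S$. In $q_\pi$, these four terminals output
\[
J,\qquad J'=J\oplus(\xi,\eta,0^{d'}),\qquad\SA,\qquad\SB,
\]
respectively, and Charlie outputs $S$. Set $\theta(\pi)=\frac12[H(\pi)+d'+\Lambda]$.

In both cases define
\[
\gap(r,\ell)=\inf_{\pi\in\mathcal P}\big[\Ropt(q_\pi)-\theta(\pi)\big],
\]
with the value $+\infty$ if $\mathcal P$ is empty.

\subsection{Upper Bound}
\begin{lemma}\label{lm:yes}
If $\val^*=1$, then $\gap(r,\ell)\le0$ for all $r$ and all admissible $\ell$.
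\end{lemma}
\begin{IEEEproof}
Choose an action on $[m_0]$ of value at least $1-\epsilon_r$, and let $m$ be a multiple of $m_0$. Take $m/m_0$ disjoint copies of the action and conjugate by a uniform permutation $\Pi$ of $[m]$. Call the resulting action $\sigma$. It also acts on $[m]\times[\ell]$ through the first coordinate.

Draw $(\xi^m,\eta^m)$ uniformly and independently of $\Pi$. Let $\SA^m$ be the $\sigma$-configuration with sources $\xi^m$, cut into $m$ letters of length $\ell$. By \eqref{eq:honest}, the letters satisfy $\beta_{k,i}=\alpha_{k,\sigma_k(i)}$. Define the seeds by
\[
v'_{k,i}=v_{k,\sigma_k(i)}=(\eta_{k,\sigma_k(i)},\eta'_{k,i}),
\]
and the hash bits by condition 2). Then $z'_{k,i}=z_{k,\sigma_k(i)}$. Consequently:
\begin{itemize}
\item $\SA^m$ is a function of $(\Pi,\xi^m)$;
\item $\SB^m$ is a function of $(\Pi,\eta^m)$ and the $\Lambda m$ bits $z_{k,i}$;
\item $S^m$ is a function of $(\Pi,\xi^m,\eta^m)$.
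\end{itemize}

The sequence $S^m$ is distributed as a uniform shuffle of $m/m_0$ i.i.d.\ blocks. Its letters have a common law $\pi$ that does not depend on $m$, and $\pi\in\mathcal P$ by $(\ast)$. Its type converges in probability to $\pi$. Two exchangeable sequences can be coupled by drawing their types, aligning as many letters as possible, and applying a common uniform shuffle. So $S^m$ can be coupled with $\pi^m$ at expected distance $o(m)$.

Form the outputs $\Y^m$ from $S^m$ letter by letter, as in the definition of $q_\pi$, and let $\hat q$ be their law. Lemma~\ref{lm:corr} gives $\Ropt(q_\pi)\le\Ropt(\hat q)/m+o(1)$. It remains to show that $\Ropt(\hat q)\le m\theta(\pi)+1$.

In Case 1, take $\Theta_e=\Pi$, $\Theta_f=\xi^m$ and $\Theta_g=\eta^m$, and broadcast the bits $z_{k,i}$. This generates $\hat q$ exactly with $\Lambda m$ bits.

In Case 2, the strings $J^m$ and $J'^m$ agree in $md'$ prescribed positions. Let $W$ consist of $\Pi$ and the first $x$ of these common bits, where $0\le x\le md'$. Given $W$, let the four single-key terminals draw their outputs independently from their conditional marginals. Charlie sees $J^m$ and $J'^m$, and computes $S^m$ from them and $\Pi$. This defines a local p.m.f.\ $\nu(\cdot|w)$. We have
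\begin{gather*}
H(J^m|W)=H(J'^m|W)=m(d+d')-x,\qquad H(\SA^m|W)+H(\SB^m|W)\le m(d+\Lambda),\\
H(\Y^m|W)=m(2d+d')-x,\qquad H(\Y^m)\le m(d+d')+mH(\pi).
\end{gather*}
The two quantities in Lemma~\ref{lm:lik} therefore satisfy
\[
I(W;\Y^m)\le m[H(\pi)-d]+x,\qquad D\le m(d+d'+\Lambda)-x.
\]
The two bounds add up to $2m\theta(\pi)$. Since $d\le H(\pi)\le d'$ and $d'\ge d+\Lambda$, the first is at most the second for $x=0$, and at least the second for $x=md'$. Some integer $x$ makes both at most $m\theta(\pi)+1$.
\end{IEEEproof}

\subsection{Lower Bound}
In a code for $q_\pi$, let $\SA^n$ and $\SB^n$ denote the actual outputs of Alice and Bob. The strings $S^n$, $\xi^n$ and $\eta^n$ are read from these. Put $c_0=(t+1)(\Lambda+3)$, which does not depend on $\ell$.

\begin{lemma}\label{lm:embed}
Let $\pi\in\mathcal P$, and consider codes with deterministic decoders that achieve $R=\theta(\pi)+1/\ell$ for $q_\pi$. For all large $n$, there is a random variable $Z$ such that $\SA^n$ is a function of $(\Theta_f,Z)$, $\SB^n$ is a function of $(\Theta_g,Z)$, and
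\[
I(\Theta_f;\Theta_g|Z)\le n(\Lambda+3/\ell),\qquad\df(\xi^n|Z)\le c_0n,\qquad\df(\eta^n|\Theta_f,Z)\le c_0n.
\]
\end{lemma}
\begin{IEEEproof}
Here the target is fixed and $n\to\infty$. The terms $o(n)$ come from Fano's inequality and from the continuity of entropy in total variation.

\emph{Case 1.} Take $Z=(M,\Theta_{\cH\setminus\{f,g\}})$. For disjoint sets of keys $E_1,E_2,E_3$, independence gives
\begin{equation}\label{eq:keys}
I(\Theta_{E_1};\Theta_{E_2}|M,\Theta_{E_3})\le I(\Theta_{E_1};M|\Theta_{E_2},\Theta_{E_3})\le nR.
\end{equation}
This proves the first bound. Any random variables satisfy
\[
H(V|G)\le H(V|F_1,G)+H(V|F_2,G)+I(F_1;F_2|G).
\]
With \eqref{eq:keys}, this shows that for any sets of keys $E,E'$,
\[
H(\xi^n|M,\Theta_{E\cap E'})\le H(\xi^n|M,\Theta_E)+H(\xi^n|M,\Theta_{E'})+nR.
\]
For each $j\in f$ we have $H(\xi^n|M,\Theta_{K_j})=o(n)$. Also $\bigcap_{j\in f}K_j=\{f\}$, because no other member of $\cH$ contains $f$. Iterating gives $H(\xi^n|M,\Theta_f)\le(t-1)nR+o(n)$, and so $H(\xi^n|\Theta_f)\le tnR+o(n)$. As $\Theta_f$ is independent of the other keys,
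\[
I(\xi^n;M,\Theta_{\cH\setminus\{f\}})\le H(M)+H(\xi^n|\Theta_f)\le(t+1)nR+o(n).
\]
Since $\df(\xi^n)=o(n)$, the second bound follows. The same argument with $\eta$ and $g$ gives the third.

\emph{Case 2.} Take $Z=M$, and let $K$ be the set of Charlie's keys. By independence of the keys,
\begin{align*}
nR&\ge\TC(\Theta_e,\Theta_{K\setminus\{e\}},\Theta_f,\Theta_g|M)\\
&=I(\Theta_e;\Theta_{K\setminus\{e\}}|M)+I(\Theta_K;\Theta_f,\Theta_g|M)+I(\Theta_f;\Theta_g|M)\\
&\ge I(J^n;J'^n|M)+H(S^n|M)+I(\Theta_f;\Theta_g|M)-o(n).
\end{align*}
The last step uses the fact that Charlie repeats the outputs of Alice and Bob. Next,
\begin{align*}
I(J^n;J'^n|M)&\ge H(J'^n|S^n,M)-H(J'^n|J^n,M)\\
&\ge H(J^n|S^n,M)-H(\xi^n,\eta^n|M)-o(n).
\end{align*}
Finally,
\[
nR\ge I(M;S^n,J^n)\ge n[H(\pi)+d+d']-H(S^n|M)-H(J^n|S^n,M)-o(n).
\]
Combining the three displays gives
\[
\df(\xi^n,\eta^n|M)+I(\Theta_f;\Theta_g|M)\le n[2R-H(\pi)-d']+o(n)=n(\Lambda+2/\ell)+o(n).
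\]
All three bounds follow, since $\df(\eta^n|\Theta_f,M)\le\df(\eta^n|M)+I(\Theta_f;\Theta_g|M)$.
\end{IEEEproof}

\begin{lemma}\label{lm:no}
If $\val^*<1$, then $\gap(r,\ell)>0$ for some $r$ and some admissible $\ell$.
\end{lemma}
\begin{IEEEproof}
Fix $r$ with $\val^*+3\epsilon_r<1$. This fixes $\Lambda$ and $c_0$. Suppose that $\gap(r,\ell)\le0$ for all admissible $\ell$. For each such $\ell$, choose $\pi\in\mathcal P$ for which $\theta(\pi)+1/\ell$ is achievable. Choose a code long enough that Lemma~\ref{lm:embed} holds and the total variation error is at most $1/\ell$. Now let $\ell\to\infty$, and put $N=n\ell$.

Apply Lemma~\ref{lm:hash} with $m=2n$ and $\Theta=\Theta_f$. The strings $u_{k,i}$ are the $n$ letters of $\alpha_k^n$ and the $n$ letters of $\beta_k^n$. The seeds and bits are those output by Bob, and the prescribed halves form $\eta^n$. We obtain
\[
\sum_kH(\alpha_k^n,\beta_k^n|Z)\le\ell\,I(\Theta_f;\Theta_g|Z)+o(N)\le\Lambda N+o(N).
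\]
View $\SA^n$ as one configuration of length $N$. Its sources have deficiency at most $c_0n=o(N)$ given $Z$. By Lemma~\ref{lm:rigid}, its expected score is at most $\val^*+\epsilon_r+o(1)$. By condition 3), it is at least $1-2\epsilon_r-1/\ell$. This contradicts the choice of $r$.
\end{IEEEproof}

\subsection{The Reduction}
Suppose that the set in Theorem~\ref{th:wild} were recursively enumerable. We first show that the statement $\gap(r,\ell)>0$ could be verified whenever it is true.

The map $\pi\mapsto q_\pi$ takes rational points to rational points and does not increase total variation. By Lemma~\ref{lm:corr}, the function $\Ropt(q_\pi)-\theta(\pi)$ has a computable modulus of continuity. So, for each integer $j\ge1$, we can compute a finite set of rational points of $\mathcal P$ such that every value of the function on $\mathcal P$ is within $1/j$ of its value at one of these points. Then $\gap(r,\ell)>0$ if and only if, for some $j$, all these points satisfy
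\[
\Ropt(q_\pi)>\theta(\pi)+1/j.
\]
Each such inequality, if true, can be verified by the assumed enumeration, since $\theta(\pi)$ is computable.

Given a Turing machine, build the test of Theorem~\ref{th:bcv}. Run the verification in parallel for all $r$ and all admissible $\ell$. By Lemmas~\ref{lm:yes} and~\ref{lm:no}, it succeeds exactly when $\val^*<1$, that is, exactly when the machine does not halt. The set of non-halting machines is not recursively enumerable, which is a contradiction. \hfill\IEEEQED

\end{document}
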